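\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\pth}{\mathsf{path}}
\newcommand{\cut}{\mathsf{cut}}
\DeclareMathOperator{\rk}{rk}

\begin{document}

\title{Linear Queries in OWL 2 QL: A Short Proof of the\\
Superpolynomial Lower Bound for PE-Rewritings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bienvenu, Kikot and Podolskii showed that positive existential (PE)
rewritings without constants can require size $n^{\Omega(\log n)}$ even for
linear conjunctive queries and OWL 2 QL ontologies of depth~2, both of size
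polynomial in $n$. Their proof passes through branching programs and
hypergraph programs, and then quotes the Karchmer--Wigderson lower bound for
graph reachability. We give a short proof of the same theorem that quotes no
lower bound. First, a path query with $2n$ atoms and an ontology with six axiom
schemes express reachability in acyclic graphs directly. Second, we prove the
required bound on monotone formulas by applying Razborov's rank argument to
matrices given by a one-line recursion. The proof uses only elementary linear
algebra and yields the explicit bound $n^{(1/9-o(1))\log_2 n}$.
\end{abstract}

\section{Introduction}

In \emph{ontology-based data access}, a conjunctive query (CQ) $\q$ is answered
over a data instance together with an ontology $\T$. If $\T$ is written in
OWL 2 QL, the ontology can be compiled away: there is a first-order query,
called a \emph{rewriting}, that returns the same answers from the data alone
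\cite{CDLLR07}. The rewriting can always be chosen positive existential (PE).
It may, however, be much longer than $\q$ and $\T$, and one would like to know
how simple $\q$ and $\T$ must be to prevent this.

\smallskip
\noindent\textbf{Succinctness of Query Rewriting}
Kikot, Kontchakov, Podolskii and Zakharyaschev proved exponential lower bounds
on PE-rewritings for tree-shaped CQs with ontologies of unbounded depth
\cite{KKPZ12}. They later proved superpolynomial bounds for arbitrary CQs with
ontologies of depth 1 and 2, and showed that tree-shaped CQs with ontologies of
depth 1 have PE-rewritings of polynomial size \cite{KKPZ14}. Bienvenu, Kikot
and Podolskii \cite[Theorem 13]{BKP15} then showed that this positive result
fails at depth 2, even if the query is a path: PE-rewritings may need size
$n^{\Omega(\log n)}$. This theorem, the headline result of \cite{BKP15}, is our
subject. As in all of these papers, rewritings may not contain constants.

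The proof in \cite{BKP15} starts from a branching program for reachability. It
simulates the program by an interval hypergraph program, which is built from
alternating blocks of copies of vertices and edges. It then translates the
hypergraph program into a query and an ontology, and turns a rewriting into a
monotone formula. Finally, it invokes the theorem of Karchmer and Wigderson
\cite{KW90} that such formulas are large. The journal version \cite{BKKPZ18}
and the survey \cite{Pod15} also use hypergraph programs and quote \cite{KW90}.

\smallskip
\noindent\textbf{Monotone Complexity of Reachability}
The quoted theorem carries much of the difficulty, and it has several proofs.
The original one, and the simpler one that Grigni and Sipser \cite{GS95} based
on the fork game, bound formula depth by a probabilistic amplification argument
about communication protocols. A bound on size then follows by balancing
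formulas. Potechin \cite{Pot17} used Fourier analysis. Robere, Pitassi, Rossman
and Cook \cite{RPRC16} used the rank measure of Razborov \cite{Raz90}, for
which one needs a matrix of high rank with certain submatrices of low rank. In
that line of work \cite{RPRC16,PR18,dRMNPRV20}, the matrix is supplied by a
lifting theorem from a degree lower bound, and the degree bound comes from a
pebble game. Closest to our argument are the lifting theorem for the equality
gadget of de Rezende et al.\ \cite{dRMNPRV20} and its application to
reachability in \cite[Appendix A]{dRMNPR20}.

\smallskip
\noindent\textbf{Contributions}
We prove the lower bound of \cite{BKP15} in full (Theorem~\ref{thm:main}), and
we simplify both halves of the argument. The other results of \cite{BKP15} are
not treated here.

For the first half, we observe that an acyclic graph on $\{0,\dots,n\}$ is
already a family of intervals, and that a path from $0$ to $n$ is a way of
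tiling $[0,n]$ with them. So each edge of the graph can be represented by one
unary fact that covers one segment of the query (Lemma~\ref{lem:encode}). No
intermediate model of computation is needed.

For the second half, we write down a matrix for Razborov's argument:
\[
M_{2m}=I_m\otimes M_m+M_m\otimes(Z_m-M_m).
\]
Here $I_m$ is the identity, and $Z_m$ is, up to sign, the indicator of two
words differing in every position. One induction with two cases establishes
everything we need about $M_m$ (Lemma~\ref{lem:matrix}). It replaces the
amplification and balancing steps of \cite{KW90,GS95}, and the lifting and
pebbling steps of \cite{RPRC16,dRMNPRV20}.

Several ingredients are borrowed, although all are proved below. Data instances
with a single constant, and the passage from rewritings to formulas, come from
\cite{KKPZ12,KKPZ14}. Doubling the edges of the query so that a segment folds
into a chain of depth 2 comes from \cite{BKP15}. Our test graphs are in essence
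those of the fork game \cite{GS95}, and Lemma~\ref{lem:rank} is Razborov's
\cite{Raz90}. Our matrices are polynomials in letter-by-letter equality tests,
as are those of \cite{dRMNPRV20}, and the recursion was found by unwinding the
halving argument for reversibly pebbling a path, cf.\ \cite{LTV98}. To our
knowledge, the direct encoding, the closed recursion and its analysis are new.

\section{Preliminaries}

\subsection{Queries and Ontologies}

We use the definitions of \cite{BKP15}. A \emph{role} $\varrho$ is a binary
predicate $P$ or its inverse $P^-$, where $P^-(x,y)$ means $P(y,x)$. Our
\emph{ontologies} are finite sets of universally quantified OWL 2 QL axioms
\[
\tau(x)\to\tau'(x)\qquad\text{and}\qquad\varrho(x,y)\to\varrho'(x,y),
\]
where $\tau(x)$ and $\tau'(x)$ have the form $A(x)$ or
$\exists y\,\varrho(x,y)$. A \emph{data instance} $\A$ is a finite set of
ground atoms.

A Boolean \emph{CQ} $\q$ is an existentially closed conjunction of atoms. It is
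\emph{linear} if the undirected graph that its binary atoms form on its
variables is a path. We write $\T,\A\models\q$ if $\q$ has a homomorphism into
every model of $\T\cup\A$.

Say that a role $\sigma$ \emph{follows} a role $\varrho$ in $\T$ if
\begin{align*}
\T&\models\exists y\,\varrho(y,x)\to\exists y\,\sigma(x,y)\quad\text{and}\\
\T&\not\models\varrho(y,x)\to\sigma(x,y).
\end{align*}
The anonymous elements of the canonical model of $(\T,\A)$ are the words
$a\varrho_1\dots\varrho_k$ such that $a$ is a constant of $\A$, the sentence
$\exists y\,\varrho_1(a,y)$ is entailed but no fact $\varrho_1(a,b)$ is, and
each $\varrho_{i+1}$ follows $\varrho_i$. The \emph{depth} of $\T$ is the
largest $k$ that occurs for any $\A$.

\subsection{Rewritings, Formulas and Matrices}

Let $\I_\A$ be the structure whose elements are the constants of $\A$ and whose
true atoms are those of $\A$. A \emph{PE-rewriting} of $\q$ and $\T$ is a
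sentence $\q'$ without constants, built from atoms (including equalities) by
$\wedge$, $\vee$ and $\exists$, such that for all $\A$,
\[
\T,\A\models\q\quad\text{iff}\quad\I_\A\models\q'.
\]
Its \emph{size} is the number of its symbols.

A \emph{monotone formula} $\chi$ is built from Boolean variables and the
constants $0,1$ by $\wedge$ and $\vee$. We write $|\chi|$ for the number of
occurrences of variables in it. Our variables $p_e$ are indexed by the edges of
a graph, and $\chi$ \emph{accepts} a set $E$ of edges if it is true when
exactly the $p_e$ with $e\in E$ are true. Otherwise it \emph{rejects} $E$.

Matrices are real. A \emph{rectangle} is a product $B=X\times Y$ of a set of
rows and a set of columns, and $M[B]$ is the corresponding submatrix of $M$. We
recall that the Kronecker product satisfies
$\rk(M\otimes N)=\rk M\cdot\rk N$. Logarithms are to base 2, and
$[w]=\{1,\dots,w\}$.

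\section{The Lower Bound for Linear Queries}

We first express reachability by a linear query, then bound the size of
monotone formulas for reachability, and finally combine the two.

\subsection{Linear Queries and Reachability}

Fix $n\ge2$. Let $\q_n$ be the existential closure of
\[
\bigwedge_{k=0}^{n-1}\bigl(R_k(z_k,u_k)\wedge S_{k+1}(u_k,z_{k+1})\bigr).
\]
One may read $R_k$ as `leave vertex $k$' and $S_k$ as `arrive at vertex $k$'.
For every \emph{edge} $e=(i,j)$ with $0\le i<j\le n$, and every $k$ with
$0<k<n$, the ontology $\T_n$ contains the axioms
\begin{align*}
A_e(x)&\to\exists y\,P_e(x,y), & P_e(x,y)&\to R_i(x,y),\\
\exists y\,P_e(y,x)&\to\exists y\,Q(x,y), & P_e(x,y)&\to S_j(y,x),\\
Q(x,y)&\to S_k(x,y), & Q(x,y)&\to R_k(y,x).
\end{align*}
Thus $\q_n$ is linear with $2n$ atoms, and $\T_n$ has $O(n^2)$ axioms.

The depth of $\T_n$ is 2. To see this, build a model of $\T_n$ by applying the
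axioms to a single fact $\varrho(b,c)$ with $b\ne c$. The element $c$ acquires
a neighbour other than $b$ only if $\varrho$ is some $P_e$, and then only
through the roles $Q$, $S_k$ and $R_k^-$. Hence only the roles $P_e$ are
followed by anything, and no $P_e$ follows anything. This rules out words with
three roles, while $aP_eQ$ occurs for the data instance $\{A_e(a)\}$.

We represent a non-empty set $E$ of edges by the data instance
$\A_E=\{A_e(a)\mid e\in E\}$.

\begin{lemma}\label{lem:encode}
$\T_n,\A_E\models\q_n$ iff $E$ contains a path from $0$ to $n$.
\end{lemma}

\begin{proof}
Let $\C_E$ be the structure on $\{a\}\cup\{b_e,c_e\mid e\in E\}$ whose true
atoms are, for $e=(i,j)\in E$ and $0<k<n$,
\begin{gather*}
A_e(a),\quad P_e(a,b_e),\quad R_i(a,b_e),\quad S_j(b_e,a),\\
Q(b_e,c_e),\quad S_k(b_e,c_e),\quad R_k(c_e,b_e).
\end{gather*}
It is a model of $\T_n\cup\A_E$. It also maps homomorphically into every model:
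send $b_e$ to a $P_e$-successor of $a$, and $c_e$ to a $Q$-successor of that
element. So $\T_n,\A_E\models\q_n$ iff there is a homomorphism
$h\colon\q_n\to\C_E$.

Suppose that $E$ contains a path from $0$ to $n$. For each edge $e=(i,j)$ of
the path, send $z_i$ and $z_j$ to $a$, send $u_i,\dots,u_{j-1}$ to $b_e$, and
send $z_{i+1},\dots,z_{j-1}$ to $c_e$. By the list above, this is a
homomorphism.

Conversely, let $h$ be a homomorphism. Every $R_0$-atom of $\C_E$ starts at $a$
and every $S_n$-atom ends at $a$, so $h(z_0)=h(z_n)=a$. Every $R_k$-atom ends
at some $b_e$, so each $h(u_k)$ is of this form. Let $i<j$ be consecutive
members of $\{k\mid h(z_k)=a\}$. The image of the path
$u_i,z_{i+1},\dots,u_{j-1}$ avoids $a$, and so stays within a single pair
$\{b_e,c_e\}$ with $e\in E$. Hence $R_i(a,b_e)$ and $S_j(b_e,a)$ both hold,
which forces $e=(i,j)$. These edges form a path from $0$ to $n$.
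\end{proof}

\begin{example}
Let $n=3$ and $E=\{e,f\}$ with $e=(0,2)$ and $f=(2,3)$. The homomorphism sends
$z_0,u_0,z_1,u_1,z_2,u_2,z_3$ to $a,b_e,c_e,b_e,a,b_f,a$. The query waits at
$c_e$ while it passes the vertex $1$, which $e$ skips.
\end{example}

\subsection{Reachability and Matrix Rank}

Fix $w\ge2$. The graph $G_m$ has a source $s$ in layer $0$, vertices
$(i,\alpha)$ with $\alpha\in[w]$ in each layer $i=1,\dots,m$, and a sink $t$ in
layer $m+1$. It has all edges from each layer to the next. For a word
$x\in[w]^m$, put
\[
V_x=\{s,(1,x_1),\dots,(m,x_m)\}.
\]
We test formulas on two kinds of edge sets:
\begin{itemize}
\item $\pth(x)$ is the path that runs through $V_x$ and ends in $t$;
\item $\cut(y)$ consists of all edges of $G_m$ except those that start in $V_y$
and end outside $V_y$.
\end{itemize}
Both sets are non-empty, and $\cut(y)$ contains no path from $s$ to $t$. A
monotone formula \emph{separates} $G_m$ if it accepts every $\pth(x)$ and
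rejects every $\cut(y)$.

With each edge $e$ of $G_m$ we associate the rectangle
\[
B_e=\{x\mid e\in\pth(x)\}\times\{y\mid e\notin\cut(y)\}.
\]
If $e$ leads from $(i,\alpha)$ to $(i+1,\beta)$, then $(x,y)\in B_e$ iff
\begin{equation}\label{eq:fork}
x_i=y_i=\alpha\qquad\text{and}\qquad x_{i+1}=\beta\ne y_{i+1}.
\end{equation}
If $e$ starts at $s$ (so $i=0$), only the second condition is present. If $e$
ends at $t$ (so $i=m$), only the first is present.

\begin{lemma}[Razborov \cite{Raz90}]\label{lem:rank}
Let $M$ be a matrix with rows and columns indexed by $[w]^m$ such that
$\rk M[B_e]\le r$ for every edge $e$. If $\chi$ separates $G_m$, then
$\rk M\le r\,|\chi|$.
\end{lemma}

\begin{proof}
We show by induction on $\psi$ that $\rk M[X\times Y]\le r\,|\psi|$ whenever a
monotone formula $\psi$ accepts $\pth(x)$ for all $x\in X$ and rejects
$\cut(y)$ for all $y\in Y$. If $\psi$ is a constant, then $X$ or $Y$ is empty.
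If $\psi=p_e$, then $X\times Y\subseteq B_e$. If $\psi=\psi_1\vee\psi_2$,
partition $X$ into $X_1$ and $X_2$ so that $\psi_\ell$ accepts the paths from
$X_\ell$. Both disjuncts reject the cuts from $Y$, so the ranks of the two
blocks $M[X_\ell\times Y]$ add up to at most $r|\psi_1|+r|\psi_2|$. For a
conjunction, partition $Y$ in the same way.
\end{proof}

We thus need a matrix of high rank that has low rank on every $B_e$. Let $I_m$
be the identity matrix indexed by $[w]^m$, let $J$ be the $w\times w$ all-ones
matrix, and put
\[
Z_m=(I_1-J)^{\otimes m}.
\]
These two matrices vanish for opposite reasons:
\begin{align*}
I_m(x,y)&=0\quad\text{if $x_i\ne y_i$ for some $i$},\\
Z_m(x,y)&=0\quad\text{if $x_i=y_i$ for some $i$}.
\end{align*}
Nevertheless, they agree on a large subspace. Let $K_1\subseteq\mathbb{R}^w$
consist of the vectors whose coordinates sum to $0$, and let
$K_m=K_1^{\otimes m}$. Since $J$ annihilates $K_1$, both $I_m$ and $Z_m$ fix
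every vector of $K_m$. By Bernoulli's inequality,
\begin{equation}\label{eq:dim}
\dim K_m=(w-1)^m\ge(1-m/w)\,w^m.
\end{equation}

For $m$ a power of two, define $M_m$ by $M_1=Z_1$ and
\begin{align}
M_{2m}&=I_m\otimes M_m+M_m\otimes(Z_m-M_m)\label{eq:left}\\
      &=(I_m-M_m)\otimes M_m+M_m\otimes Z_m.\label{eq:right}
\end{align}
The two lines are the same sum, bracketed differently. In each product, the
first factor is indexed by the first halves of the words and the second factor
by the second halves. We use \eqref{eq:left} for edges in the first half of
$G_{2m}$ and \eqref{eq:right} for the others. In either case, one summand
vanishes on $B_e$ and the other contains a difference of low rank.

\begin{lemma}\label{lem:matrix}
Let $m=2^d$ with $d\ge0$. Then
\begin{enumerate}
\item[(a)] $M_m$ fixes every vector of $K_m$;
\item[(b)] $M_m(x,y)=0$ whenever $x_m=y_m$;
\item[(c)] $\rk M_m[B_e]\le(m/w)^{d+1}\,w^m$ for every edge $e$ of $G_m$.
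\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $d$. For $M_1=Z_1$, we have already noted (a) and (b), and
(c) holds because each $B_e$ has a single row. Assume the lemma for $m$, and
write $I,Z,M$ for $I_m,Z_m,M_m$.

On $K_{2m}=K_m\otimes K_m$, the first summand of \eqref{eq:left} is the
identity and the second is zero. This gives (a). If $x_{2m}=y_{2m}$, then the
second factors of both summands of \eqref{eq:right} vanish at $(x,y)$. This
gives (b).

For (c), note that $I-M$ and $Z-M$ annihilate $K_m$. So, by \eqref{eq:dim},
each has rank at most $(m/w)\,w^m$. Let $e$ be an edge of $G_{2m}$ from layer
$i$ to layer $i+1$.

\emph{Case $i<m$.} The conditions \eqref{eq:fork} concern only the first halves
of $x$ and $y$. They say that these halves lie in $B_{e'}$, where $e'$ is $e$
regarded as an edge of $G_m$. Since $x_{i+1}\ne y_{i+1}$, the matrix
$I\otimes M$ vanishes on $B_e$. By \eqref{eq:left},
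\[
M_{2m}[B_e]=M[B_{e'}]\otimes(Z-M).
\]

\emph{Case $i\ge m$.} Since $x_i=y_i$, the matrix $M\otimes Z$ vanishes on
$B_e$: its first factor does if $i=m$, by (b), and its second factor does if
$i>m$. The second halves of $x$ and $y$ lie in $B_{e'}$, where $e'$ is the edge
of $G_m$ obtained by moving $e$ back by $m$ layers (it starts at $s$ if $i=m$).
By \eqref{eq:right}, $M_{2m}[B_e]$ is a submatrix of
\[
(I-M)\otimes M[B_{e'}].
\]

In both cases, the rank is at most
\[
(m/w)\,w^m\cdot(m/w)^{d+1}\,w^m\le(2m/w)^{d+2}\,w^{2m}.\qedhere
\]
\end{proof}

By (a) and \eqref{eq:dim}, we have $\rk M_m\ge(1-m/w)\,w^m$. Together with (c)
and Lemma~\ref{lem:rank}, this proves the following bound.

\begin{theorem}\label{thm:formula}
Let $m=2^d$ with $d\ge0$, and let $w\ge2$. Every monotone formula $\chi$ that
separates $G_m$ satisfies
\[
|\chi|\ge(1-m/w)\,(w/m)^{d+1}.
\]
\end{theorem}

\begin{remark}
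For fixed $m$, the exponent of $w$ is optimal. A path from $s$ to $t$ has
$m+1\le2^{d+1}$ edges, so recursively guessing midpoints \cite{Sav70} gives a
separating formula with $|\chi|\le(2w)^{d+1}$.
\end{remark}

\subsection{Size of Rewritings}

It remains to read a rewriting as a monotone formula.

\begin{theorem}\label{thm:main}
The CQs $\q_n$ are linear, the ontologies $\T_n$ have depth 2, and both are of
size polynomial in $n$. If $d\ge1$ and $8^d<n$, then every PE-rewriting of
$\q_n$ and $\T_n$ contains at least $2^{d^2}$ occurrences of atoms. Hence its
size is at least $n^{(1/9-o(1))\log n}$, which is $n^{\Omega(\log n)}$.
\end{theorem}

\begin{proof}
The first sentence was checked when $\q_n$ and $\T_n$ were defined. Take
$m=2^d$ and $w=m^2$. Give $s$ the number $0$ and $t$ the number $n$, and number
the other $mw=8^d<n$ vertices of $G_m$ layer by layer, starting from $1$. Every
edge of $G_m$ is then a pair $(i,j)$ with $0\le i<j\le n$.

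Let $\q'$ be a PE-rewriting of $\q_n$ and $\T_n$. Obtain a monotone formula
$\chi$ from $\q'$ by erasing the quantifiers and replacing
\begin{itemize}
\item each atom $A_e(z)$, for $e$ an edge of $G_m$, by $p_e$;
\item each equality by $1$, and every other atom by $0$.
\end{itemize}
Let $E$ be a non-empty set of edges of $G_m$. The structure $\I_{\A_E}$ has
only one element, so $\chi$ accepts $E$ iff $\I_{\A_E}\models\q'$. By
Lemma~\ref{lem:encode}, this holds iff $E$ contains a path from $s$ to $t$.
Therefore $\chi$ separates $G_m$, and Theorem~\ref{thm:formula} gives
\[
|\chi|\ge(1-1/m)\,m^{d+1}\ge m^d=2^{d^2}.
\]
Each occurrence of a variable in $\chi$ comes from an occurrence of an atom in
$\q'$. For the last claim, take the largest $d$ with $8^d<n$, so that
$d\ge\frac13\log n-1$.
\end{proof}

\section{Conclusion}

We have derived the $n^{\Omega(\log n)}$ lower bound on constant-free
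PE-rewritings of linear queries with ontologies of depth 2 from three
elementary lemmas. The proof evaluates a rewriting only on data instances that
consist of unary facts about one constant, so the bound also applies to
PE-sentences that are required to be correct only on such data.

Lemmas~\ref{lem:rank} and~\ref{lem:matrix} do not mention ontologies. They give
a short proof of the Karchmer--Wigderson size bound for directed reachability,
which can be used wherever that bound is quoted. We have not optimized the
constant $1/9$, and it would be interesting to find its best value for the
pairs $(\q_n,\T_n)$.

\begin{thebibliography}{99}

\bibitem{CDLLR07}
D.~Calvanese, G.~De~Giacomo, D.~Lembo, M.~Lenzerini, and R.~Rosati,
``Tractable reasoning and efficient query answering in description logics: The
DL-Lite family,'' \emph{J. Automated Reasoning}, vol.~39, no.~3, 2007.

\bibitem{KKPZ12}
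S.~Kikot, R.~Kontchakov, V.~Podolskii, and M.~Zakharyaschev, ``Exponential
lower bounds and separation for query rewriting,'' in \emph{Proc. ICALP}, 2012.
arXiv:1202.4193.

\bibitem{KKPZ14}
S.~Kikot, R.~Kontchakov, V.~Podolskii, and M.~Zakharyaschev, ``On the
succinctness of query rewriting over OWL 2 QL ontologies with shallow chases,''
2014. arXiv:1401.4420.

\bibitem{BKP15}
M.~Bienvenu, S.~Kikot, and V.~Podolskii, ``Tree-like queries in OWL 2 QL:
Succinctness and complexity results,'' in \emph{Proc. LICS}, 2015.
arXiv:1406.3047.

\bibitem{KW90}
M.~Karchmer and A.~Wigderson, ``Monotone circuits for connectivity require
super-logarithmic depth,'' \emph{SIAM J. Discrete Math.}, vol.~3, no.~2, 1990.

\bibitem{BKKPZ18}
M.~Bienvenu, S.~Kikot, R.~Kontchakov, V.~Podolskii, and M.~Zakharyaschev,
``Ontology-mediated queries: Combined complexity and succinctness of rewritings
via circuit complexity,'' \emph{J. ACM}, vol.~65, no.~5, 2018.
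arXiv:1605.01207.

\bibitem{Pod15}
V.~Podolskii, ``Circuit complexity meets ontology-based data access,'' in
\emph{Proc. CSR}, 2015. arXiv:1506.01296.

\bibitem{GS95}
M.~Grigni and M.~Sipser, ``Monotone separation of logarithmic space from
logarithmic depth,'' \emph{J. Comput. Syst. Sci.}, vol.~50, no.~3, 1995.

\bibitem{Pot17}
A.~Potechin, ``Bounds on monotone switching networks for directed
connectivity,'' \emph{J. ACM}, vol.~64, no.~4, 2017.

\bibitem{RPRC16}
R.~Robere, T.~Pitassi, B.~Rossman, and S.~A.~Cook, ``Exponential lower bounds
for monotone span programs,'' in \emph{Proc. FOCS}, 2016. ECCC TR16-064.

\bibitem{Raz90}
A.~A.~Razborov, ``Applications of matrix methods to the theory of lower bounds
in computational complexity,'' \emph{Combinatorica}, vol.~10, no.~1, 1990.

\bibitem{PR18}
T.~Pitassi and R.~Robere, ``Lifting Nullstellensatz to monotone span programs
over any field,'' in \emph{Proc. STOC}, 2018.

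\bibitem{dRMNPRV20}
S.~F.~de~Rezende, O.~Meir, J.~Nordstr\"om, T.~Pitassi, R.~Robere, and
M.~Vinyals, ``Lifting with simple gadgets and applications to circuit and proof
complexity,'' in \emph{Proc. FOCS}, 2020. arXiv:2001.02144.

\bibitem{dRMNPR20}
S.~F.~de~Rezende, O.~Meir, J.~Nordstr\"om, T.~Pitassi, and R.~Robere, ``KRW
composition theorems via lifting,'' in \emph{Proc. FOCS}, 2020.
arXiv:2007.02740.

\bibitem{LTV98}
M.~Li, J.~Tromp, and P.~Vit\'anyi, ``Reversible simulation of irreversible
computation,'' \emph{Physica D}, vol.~120, 1998.

\bibitem{Sav70}
W.~J.~Savitch, ``Relationships between nondeterministic and deterministic tape
complexities,'' \emph{J. Comput. Syst. Sci.}, vol.~4, no.~2, 1970.

\end{thebibliography}

\end{document}
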